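# A Re-derivation of Exact Data Forging from Two Linear Dependences

Claude

*Autonomous unpublished manuscript*

## Abstract

A data forging attack swaps a mini-batch in a training record for a different one with the same effect on the model. Suliman et al. proved that, for a fully connected network with $d$ inputs and a first hidden layer of width $d_1$, every mini-batch of size $b$ has infinitely many exact real-valued forgeries, provided $db>d_1(d+b)$. We give a proof that uses only the chain rule and the fact that more than $d_1$ vectors in $\mathbb R^{d_1}$ are linearly dependent. It needs no induction over layers, Kronecker products or pseudo-inverses. It works under the weaker condition $\min(d,b)>d_1$, which we show is the best possible condition on these three numbers.

## 1 Introduction

Audits of machine learning models often ask which data a model was trained on. The owner can answer with a record of checkpoints and mini-batches, whose steps a verifier recomputes [4]. The answer is convincing only if other data could not have produced the same steps.

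**Data Forging.** Thudi et al. [3] showed how to replace recorded mini-batches by others with similar gradients. Suliman, Halimi, Kadhe, Baracaldo and Leith [1] found that such attacks leave detectable errors, and asked when two mini-batches have *exactly* the same gradient. Their main theorem [1, Proposition 2] says that if $db>d_1(d+b)$, the inputs can be perturbed in infinitely many ways with no change to the labels or the gradient.

**Existing Proofs.** The proof in [1] imposes two matrix equations on the perturbation. It checks that they suffice by passing forwards and backwards through the layers, then merges them into one system in $db$ unknowns. The closest earlier construction is that of Pan et al. [2], discussed in Section 5.2. The idea of hiding a perturbation from both the first layer's output and its gradient comes from these works. We simplify its execution by moving all inputs along one common direction. Each matrix equation then becomes a single linear dependence, and the two can be chosen separately.

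**Contributions.**

1. We give a short proof of the main theorem of [1] under a weaker hypothesis (Proposition 2). The whole argument consists of Section 2.2 and Appendix A.2.
2. We give short proofs of the two companion results in [1]. The first needs an extra hypothesis (Proposition 1), while the second holds without its rank hypothesis (Proposition 3).
3. We show that our dimension condition is sharp (Proposition 4).

Propositions 1–3 are numbered as their counterparts in [1].

## 2 Background

### 2.1 Fully Connected Networks

An $L$-layer network has weights $W_i\in\mathbb R^{d_{i-1}\times d_i}$ and biases $\beta_i\in\mathbb R^{d_i}$, collected in $\theta$. There are $d=d_0$ input features and $n=d_L$ classes. With activation function $h$, the network computes

$$z_1=W_1^Tx+\beta_1,\qquad z_i=W_i^Th(z_{i-1})+\beta_i,\qquad f_\theta(x)=\operatorname{softmax}(z_L).$$

The loss on an example $(x,y)$ is $\ell=-\sum_i y_i\log f_\theta(x)_i$. For a mini-batch $B=\{(x^{(k)},y^{(k)})\}_{k=1}^b$, which may contain repeated examples, $\mathcal L(B)$ is the average loss. We write $\mathbf 1$ for the all-ones vector and $e_k$ for a standard basis vector.

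### 2.2 The Gradient of One Example

Let $\phi$ denote all parameters other than $W_1$. Both $x$ and $W_1$ enter the network only through $s=W_1^Tx$, so $\ell=F(s,\phi,y)$ for some function $F$. Call $\delta=\nabla_sF(s,\phi,y)\in\mathbb R^{d_1}$ the *error* of the example. The chain rule gives

$$\nabla_{W_1}\ell=x\delta^T,\qquad \nabla_\phi\ell=\nabla_\phi F(s,\phi,y).\tag{1}$$

In particular, **$\delta$ and $\nabla_\phi\ell$ depend on $x$ only through $W_1^Tx$.**

For activations such as ReLU, "gradient" means the output of backpropagation with a fixed convention for $h'$ at the kinks. The same statements then hold, because backpropagation reads $x$ only to form $s$ and the product $x\delta^T$.

## 3 Exact Forging Threat Model

The adversary knows $\theta$ and $B$. It must output a mini-batch $B'$ of size $b$ that satisfies $\nabla_\theta\mathcal L(B')=\nabla_\theta\mathcal L(B)$ and is distinct from $B$ in the sense of [1].

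**Definition 1 (Distinct mini-batches).** $B'$ is *distinct* from $B$ if some example of $B$ does not occur in $B'$.

Reordering $B$ therefore does not count. As in the propositions of [1], arithmetic is exact and inputs range over $\mathbb R^d$.

## 4 On the Existence of Exact Forgeries

### 4.1 Case of $b=1$

**Proposition 1 ($b=1$).** *Let $(x,y)$ and $(x',y')$ have one-hot labels and the same gradient. If the error of $(x,y)$ is nonzero, then $(x',y')=(x,y)$.*

The proof is in Appendix A.1. The statement in [1] omits the assumption on the error, but is false without it. Take $L=2$, $W_2=0$ and $d>d_1$. Every error is then zero, and there is a vector $u\ne0$ with $W_1^Tu=0$. By (1), the examples $(x,y)$ and $(x+u,y)$ have the same gradient.

### 4.2 Case of $b>1$

In a larger mini-batch, no single error has to vanish. It is enough that a linear combination of the errors does.

**Proposition 2 (Main theorem).** *Fix a fully connected network with arbitrary parameters, and a mini-batch $B=\{(x^{(k)},y^{(k)})\}_{k=1}^b$. Suppose that $db>d_1(d+b)$, or merely that $\min(d,b)>d_1$. Then there are infinitely many matrices $P\in\mathbb R^{d\times b}$, with columns $P_1,\dots,P_b$, such that*

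$$B'=\{(x^{(k)}+P_k,\;y^{(k)})\}_{k=1}^b$$

*is distinct from $B$ and $\nabla_\theta\mathcal L(B')=\nabla_\theta\mathcal L(B)$.*

The construction has three steps: *(i)* take a linear dependence $u$ among the rows of $W_1$, *(ii)* take a linear dependence $c$ among the errors, and *(iii)* output $P=t\,uc^T$ for a scalar $t$. Appendix A.2 gives the full proof. It includes a check of Definition 1, whereas the proof in [1] stops at $P\neq0$.

### 4.3 Networks with $L=1$ and Real Labels

Suliman et al. also treat the bias-free model $f_W(x)=\operatorname{softmax}(W^Tx)$, with forged labels allowed to range over $\mathbb R^n$.

**Proposition 3 ($L=1$).** *For this model and any mini-batch $B$ of size $b\ge1$, infinitely many mini-batches $B'\subset\mathbb R^d\times\mathbb R^n$ of size $b$ are distinct from $B$ and satisfy $\nabla_W\mathcal L(B')=\nabla_W\mathcal L(B)$.*

Thus the assumption $b>\operatorname{rank}\nabla_W\mathcal L(B)$ in [1] is unnecessary. One can scale each input up and use its label to scale the error down (Appendix A.3). This rescaling appears for linear regression in the work of Dixit et al. [6].

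### 4.4 Can the Condition Be Weakened Further?

**Proposition 4 (Sharpness).** *Let $d,b,d_1$ be positive integers with $\min(d,b)\le d_1$. There are a two-layer ReLU network and a one-hot labelled mini-batch with these dimensions for which $P=0$ is the only input perturbation that preserves the gradient.*

The proof is in Appendix A.4. Any further weakening of the hypothesis must therefore use more information, such as the weights, the data or the number of classes.

### 4.5 Discussion: What Does the Simplification Give?

**Smaller systems.** Any $d_1+1$ vectors in $\mathbb R^{d_1}$ are dependent, so $u$ and $c$ can each be found from a $d_1\times(d_1+1)$ system. In the MNIST example of [1], where $d=784$, $b=32$ and $d_1=8$, two $8\times9$ systems replace one $6528\times25088$ system.

**A wider range.** For $d=784$ and $d_1=512$, the condition of [1] requires $b\ge1476$. Ours requires $b\ge513$.

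**No loss of dimension.** The construction leaves the errors unchanged, so it can be repeated. Hence every sum of the matrices $uc^T$ preserves the gradient. Choose a basis for each of the two spaces of dependences. Their pairwise outer products are independent, so these sums form a space of dimension at least

$$(d-d_1)(b-d_1)=db-d_1(d+b)+d_1^2.$$

This is $d_1^2$ more than the count of equations in [1] guarantees.

## 5 Related Work

### 5.1 Data Forging

Baluta et al. [5] give conditions under which a training step cannot be forged exactly from the available dataset. Dixit et al. [6] bound the volume of the set of approximate forgeries, and Hui et al. [7] sharpen the bound and extend it to several steps. These results are compatible with Proposition 2. Its forgeries need not come from the dataset, and an infinite set may have volume zero.

### 5.2 Gradient Inversion

Recovering a single input from the weight and bias gradients, as in Proposition 1, goes back to Phong et al. [8]. Qian et al. [9] identify a first layer at least as wide as the batch size as a requirement for reconstruction.

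Pan et al. [2] construct different mini-batches with equal gradients for ReLU networks, as [1] also notes. The following account is from memory and has not been checked against their text. They treat a first layer narrower than both the input and the batch, and express the gradient through activation patterns. They then use pseudo-inverses to solve a pair of matrix equations for a space of perturbations. Accordingly, we claim no priority for the sufficiency of $\min(d,b)>d_1$ or for the dimension bound above. That outer products of null vectors solve such equations is standard linear algebra. Our contribution to Proposition 2 is its reduction to equation (1) and two linear dependences.

## 6 Conclusion

Exact forging over the reals follows from two dependences in $\mathbb R^{d_1}$, one among weights and one among errors. The later layers and the form of the loss play no part. The argument does not keep inputs on a discrete pixel grid, so it does not settle the conjecture of [1] that forging within that domain is computationally infeasible.

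## 7 Ethics Considerations

This work simplifies a published construction. It uses no personal data and involves no deployed system.

## 8 Open Science

There are no experimental artefacts. All proofs appear in Appendix A.

## A Proofs

### A.1 Proof of Proposition 1

**Background.** Since $\ell=-y^Tz_L+(\mathbf 1^Ty)\log\sum_i\exp(z_{L,i})$, we have

$$\nabla_{z_L}\ell=(\mathbf 1^Ty)f_\theta(x)-y.\tag{2}$$

**Full Proof.** The gradient with respect to $\beta_1$ is the error, so both examples have the same error $\delta\neq0$. By (1), $x'\delta^T=x\delta^T$, and hence $x'=x$. By (2), the gradients with respect to $\beta_L$ are now $f_\theta(x)-y'$ and $f_\theta(x)-y$. Hence $y'=y$. ∎

### A.2 Proof of Proposition 2

**Full Proof.** If $db>d_1(d+b)$, then $db>d_1b$ and $db>d_1d$. So under either hypothesis, $d>d_1$ and $b>d_1$.

The $d$ rows of $W_1$ lie in $\mathbb R^{d_1}$, as do the $b$ errors $\delta^{(1)},\dots,\delta^{(b)}$. Both families are therefore linearly dependent: there are nonzero $u\in\mathbb R^d$ and $c\in\mathbb R^b$ with

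$$W_1^Tu=0,\qquad \sum_{k=1}^b c_k\delta^{(k)}=0.\tag{3}$$

For $t\in\mathbb R$, take $P=t\,uc^T$, which moves $x^{(k)}$ to $x^{(k)}+tc_ku$. This leaves $W_1^Tx^{(k)}$ unchanged. By (1), each example keeps its error and its gradient with respect to $\phi$, and

$$\nabla_{W_1}\mathcal L(B')-\nabla_{W_1}\mathcal L(B)=\frac tb\,u\Big(\sum_{k=1}^b c_k\delta^{(k)}\Big)^T=0.$$

So the gradients agree for every $t$, and different values of $t$ give different matrices $P$.

For distinctness, we may assume that $c$ is nonzero on every copy of some example $(x,y)$ of $B$. This is automatic if $B$ has no repeats. If an example occurs $m\ge2$ times, satisfy (3) by taking $c=(1-m,1,\dots,1)$ on its copies and zero elsewhere. Now every copy of $(x,y)$ moves, and each moving input equals $x$ for at most one $t$. Thus $(x,y)\notin B'$ for all but finitely many $t$. ∎

### A.3 Proof of Proposition 3

**Background.** In this model the error is given by (2), so its entries sum to zero. Conversely, any vector $r$ whose entries sum to zero can be made the error at any input $x'$. Indeed, the label $y'=f_W(x')-r$ has $\mathbf 1^Ty'=1$, so (2) gives error $r$.

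**Full Proof.** For $t>0$, form $B_t$ by replacing each example of $B$, with input $x$ and error $\delta$, as follows.

- If $x\ne0$, use input $tx$ and error $\delta/t$.
- If $x=0$, use input $te_1$ and error $0$.

Each product $x\delta^T$ is preserved, and hence so is the gradient. Every input norm in $B_t$ is a fixed positive multiple of $t$. The mini-batches $B_t$ therefore all differ, and for large $t$ they share no example with $B$. ∎

### A.4 Proof of Proposition 4

**Background.** Use $n=b+1+d_1$ classes. Let $W_1$ have ones on its main diagonal and zeros elsewhere, and set

$$\beta_1=\mathbf 1,\qquad W_2=[\,0\mid I_{d_1}\,],\qquad\beta_2=0.$$

Let $y^{(k)}=e_k$. Let $x^{(k)}=(\ln2)e_k$ for $k\le d$, and $x^{(k)}=0$ otherwise. All entries of each $a^{(k)}=h(z_1^{(k)})$ are positive.

**Full Proof.** For any inputs with these labels, (2) gives

$$b\,\nabla_{W_2}\mathcal L=\sum_k a^{(k)}\big(f_\theta(x^{(k)})-e_k\big)^T.$$

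The first $b+1$ logits are always zero, so the first $b+1$ entries of $f_\theta(x)$ are equal. For $j\le b$, column $b+1$ of this matrix minus column $j$ is therefore $a^{(j)}$. A gradient-preserving $P$ must thus preserve every $a^{(j)}$. Since these vectors are positive, it also preserves every $z_1^{(j)}$, which means $W_1^TP=0$.

If $d\le d_1$, then $W_1^T$ is injective and $P=0$.

Otherwise $b\le d_1<d$, and $z_1^{(k)}=\mathbf 1+(\ln2)e_k$. The error

$$\delta^{(k)}=W_2\big(f_\theta(x^{(k)})-e_k\big)$$

consists of the last $d_1$ softmax outputs, so it is a positive multiple of $\mathbf 1+e_k$. The vectors $\mathbf 1+e_k$ for $k\le b$ are independent, because their first $b$ coordinates form the positive definite matrix $I_b+\mathbf 1\mathbf 1^T$.

Since $W_1^TP=0$, the perturbation leaves the errors unchanged. Equality of the $W_1$-gradients then reads $\sum_kP_k(\delta^{(k)})^T=0$, and independence gives $P=0$. ∎
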